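# An Energy-Transfer Approach to the Threshold Limits of Event-Triggered Consensus on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single integrators on a fixed, connected, undirected graph. Each agent broadcasts when its squared sampling error reaches a common multiple $\alpha$ of its local disagreement, plus a decaying term. Zhang, Lv and Li proved nominal consensus for $2\alpha\lambda_N<1$, where $\lambda_N$ is the largest Laplacian eigenvalue. We ask how far this condition can be improved. With $d$ the largest weighted degree, we prove that the unchanged algorithm reaches consensus whenever $\alpha d<4/5$, and that on regular bipartite graphs it fails whenever $\alpha d\ge1$. On those graphs the best possible improvement is therefore a factor between $3.2$ and $4$. On even cycles with unit weights it is exactly $4$. Under link uncertainties of gain $\delta<1$, the sufficient condition becomes $\alpha(d+\frac{\delta}{1-\delta}\lambda_N)<4/5$, which does not involve the eigenratio. A modified rule that averages the threshold over time attains the factor $4$ on every graph considered.

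## I. Introduction

In event-triggered consensus, an agent transmits its state only when its previous broadcast has become too inaccurate [2], [5]. A standard rule compares the squared sampling error with $\alpha$ times the weighted sum of squared differences from the neighbors' broadcasts [1], [3], [4]. The admissible range of $\alpha$ measures how much error the network can tolerate.

For a common $\alpha$, the Lyapunov analysis of Nowzari and Cortés [4] requires $4\alpha d<1$. Zhang, Lv and Li [1] treat the sampling error as the output of a finite-gain operator. They obtain $2\alpha\lambda_N<1$, which is at least as permissive because $\lambda_N\le2d$. For link uncertainties of gain $\delta$, their Theorem 5 requires
$$\max\{\delta,\sqrt{2\alpha\lambda_N}\}<\lambda_2/\sqrt{\lambda_2^2+\lambda_N^2}.\tag{1}$$
The operator approach is extended to general linear plants in [9]. Other works redesign the trigger, using different Lyapunov functions [6], dynamic variables [7], or windows of past data [8]. For the original rule, we know of no published guarantee beyond $2\alpha\lambda_N<1$.

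There is a reason for this barrier. On regular bipartite graphs, the triggering inequality alone permits divergence as soon as $2\alpha\lambda_N>1$ (Remark 1). Any improvement there must use the facts that broadcasts are held constant and that errors restart from zero. This is difficult because the agents are asynchronous, and one agent's broadcast can raise another's threshold in the middle of a holding interval.

We handle this by charging each agent for the increases it causes in its neighbors' thresholds. The charges cancel over the network, and they reduce stability to an inequality on a single holding interval. The results are as follows.

- On every connected undirected graph, the original rule reaches consensus without Zeno behavior if $\delta<1$ and $\alpha(d+\frac{\delta}{1-\delta}\lambda_N)<\frac45$. For $\delta=0$, this enlarges the range in [1] by the factor $8\lambda_N/(5d)\in(1.6,3.2]$.
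- On regular bipartite graphs, the nominal rule fails for $\alpha d\ge1$. For $1<\alpha d<4$, it diverges from an open set of initial states.
- On even cycles with unit weights, nominal consensus from all initial states holds exactly when $\alpha<\frac12$. The condition of [1] gives $\alpha<\frac18$.
- With a time-averaged threshold, $\delta^2+\alpha\lambda_N/2<1$ suffices on every connected undirected graph.

We do not close the gap between $4/5$ and $1$ for the original rule on general regular bipartite graphs. Directed graphs, agent-dependent thresholds, and the additive-uncertainty and tracking results of [1] are not treated.

Several ingredients are borrowed. Accounting over whole sampling intervals is the idea behind looped functionals [10], and the bookkeeping resembles discharging in graph theory. The examples adapt the classical step-size limit of periodic consensus [11]. The proof for cycles follows the shrinking-range approach of [12].

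Section II gives preliminaries. Section III constructs the examples, and Section IV proves the main guarantee. Section V treats two cases in which the factor four is attained. Section VI compares the bounds numerically, and Section VII concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $[a]_+=\max\{a,0\}$, and $f(t^-)$ is a left limit. The all-ones vector is $1_N$.

## II. Mathematical Preliminaries

### A. Graph Theory

**Assumption 1.** The graph $\mathcal G$ is fixed, undirected and connected, with $N\ge2$ vertices and weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$.

Let $d_i=\sum_ja_{ij}$ and $d=\max_id_i$. The graph is *regular* if all $d_i$ are equal. Its Laplacian is $L=BB^T$, where $B$ is the incidence matrix with columns scaled by the square roots of the weights. The eigenvalues are $0<\lambda_2\le\dots\le\lambda_N$, and $d<\lambda_N\le2d$.

On a regular bipartite graph, let $\chi\in\{\pm1\}^N$ indicate the two sides. Then $L\chi=2d\chi$ and $\lambda_N=2d$.

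### B. The Event-Triggered Network

Let $\hat x_i$ be the last broadcast of agent $i$, taken right-continuous, with $\hat x(0)=x(0)$. As in [1, Sec. IV-B], the network is
$$\dot x=-\beta B(w+v),\qquad w=B^T\hat x,\qquad v=\Delta(w),\tag{2}$$
with $\beta>0$. The link uncertainty $\Delta$ is any causal operator satisfying
$$\int_0^T|v|^2dt\le\delta^2\int_0^T|w|^2dt\qquad\text{for all }T.$$
It need not be linear or diagonal. The *nominal* case $\delta=0$ is $\dot x=-\beta L\hat x$.

The average $\bar x=1_N^Tx/N$ is conserved, and *consensus* means $x(t)\to\bar x1_N$. Define
$$e_i=\hat x_i-x_i,\qquad s_{ij}=\hat x_i-\hat x_j,\qquad q_i=\sum_ja_{ij}s_{ij}^2,\qquad m(t)=\mu\exp(-\nu t),$$
where $\mu,\nu>0$. Note that $\sum_iq_i=2|w|^2$.

Under the rule of [1], agent $i$ broadcasts whenever
$$f_i=e_i^2-\alpha q_i-m\ge0,\qquad\alpha>0.\tag{3}$$
At an event time, all agents satisfying (3) update, and this is repeated until none does. An updated agent has $f_i<0$, so there are at most $N$ rounds. The solution is thus defined up to a time $T^*\le\infty$, and *Zeno behavior* means $T^*<\infty$.

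**Definition 1.** An execution of (2) on $[0,T^*)$ is *admissible* if its broadcast times are locally finite and, away from those times,
$$e_i^2\le\alpha q_i+m\qquad\text{for all }i.\tag{4}$$

Rule (3) is admissible. So is any schedule that broadcasts earlier than (3) requires, provided its broadcast times are locally finite.

### C. Two Basic Lemmas

A *holding interval* of an agent runs between two of its consecutive broadcasts. For $T<T^*$, let $\mathcal I_T$ collect the holding intervals of all agents in $[0,T]$, with each agent's last interval cut at $T$. For $I\in\mathcal I_T$, let $J_I$ be the left limit of that agent's error at the end of $I$.

**Lemma 1.** Every execution of (2) satisfies
$$|x(T)|^2=|x(0)|^2-2\beta\int_0^Tw^T(w+v)\,dt+\sum_{I\in\mathcal I_T}J_I^2.\tag{5}$$

*Proof.* Between events, $\dot e=-\dot x$. Hence $\frac d{dt}|x|^2=-2\beta w^T(w+v)+2e^T\dot e$. Each error starts its holding interval at zero, so $\int_I2e_i\dot e_i\,dt=J_I^2$. ∎

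**Lemma 2.** Suppose that $\int_0^{T^*}|w|^2dt<\infty$.

1. If $e_i(t^-)^2\ge m(t)$ whenever agent $i$ broadcasts at a time $t>0$, then events do not accumulate in finite time.
2. If $T^*=\infty$ and $\int_t^{t+1}|e|^2\to0$ as $t\to\infty$, then consensus is reached.

*Proof.* By (2), $\dot x\in\mathcal L_2(0,T^*)$. If $T^*<\infty$, then $x$ has finite variation on $[0,T^*)$. Each broadcast requires a displacement of at least $\sqrt{m(T^*)}$, so there are finitely many broadcasts. This proves 1).

For 2), we have $|x-\bar x1_N|\le|w|/\sqrt{\lambda_2}+|e|$. Thus $\int_t^{t+1}|x-\bar x1_N|^2\to0$. Since also $\int_t^{t+1}|\dot x|\to0$, the claim follows. ∎

## III. Limits on the Triggering Threshold

We first bound what any analysis can achieve. The examples are nominal, so they also limit results that allow uncertainty.

**Theorem 1.** Let $\delta=0$, and let $\beta,\mu,\nu>0$ be arbitrary.

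1. If $\alpha\ge4d/\lambda_N^2$, some admissible execution on $[0,\infty)$ does not reach consensus.
2. If $\mathcal G$ is regular bipartite and $\alpha d\ge1$, rule (3) does not reach consensus from $x(0)=c\chi$, $c\ne0$.
3. If $\mathcal G$ is regular bipartite and $1<\alpha d<4$, rule (3) diverges exponentially from a nonempty open set of initial states.

*Proof.* 1) Start from an eigenvector $\xi$ of $\lambda_N$, and let all agents broadcast with period $2/(\beta\lambda_N)$. Then $\hat x$ alternates between $\xi$ and $-\xi$, and $|e_i|\le2|\xi_i|$. The Cauchy–Schwarz inequality gives $\lambda_N^2\xi_i^2=(L\hat x)_i^2\le d\,q_i$. Hence (4) holds.

2) Suppose that $x=\hat x=c\chi$ at some time. After a further time $\tau$, we have $e=2\beta d\tau c\chi$ and $q_i=4dc^2$. All agents therefore trigger together, when
$$|e_i|=\sqrt{4\alpha dc^2+m}>2|c|.$$
The new state is $c'\chi$ with $|c'|>|c|$, and the argument repeats. Each holding interval lasts at least $1/(\beta d)$, so the solution exists for all time.

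3) Put $\varrho=\sqrt{\alpha d}\in(1,2)$, and consider the open set
$$\mathcal C=\{a1_N+c(\chi+\xi):\ a\in\mathbb R,\ |c|>1/\varepsilon,\ \xi\perp1_N,\ \xi\perp\chi,\ |\xi|<\varepsilon\}.$$
Below, $o(1)$ tends to zero with $\varepsilon$, uniformly in the starting time and the point of $\mathcal C$.

If $x=\hat x\in\mathcal C$, the next event occurs after a time $h$ with $\beta dh=\varrho+o(1)$. At that moment, for every $i$,
$$e_i=c(2\varrho\chi_i+o(1)),\qquad f_i=o(1)c^2.$$
When a neighbor $j$ of a not yet updated agent $i$ updates, $|s_{ij}|/|c|$ falls from $2+o(1)$ to $2(\varrho-1)+o(1)$. Since $\varrho<2$, this makes $f_i>0$ for small $\varepsilon$. By connectivity, all agents update at that instant.

The new state is $(I-\beta hL)x$. Its $\chi$-component is multiplied in modulus by $2\beta dh-1=2\varrho-1+o(1)>1$. No eigenvalue of $I-\beta hL$ has larger modulus. The new state is therefore in $\mathcal C$, and $|c|$ grows geometrically. ∎

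**Remark 1.** On regular bipartite graphs, $\alpha d=1$ means $2\alpha\lambda_N=4$. Theorem 1 thus limits any improvement of [1, Theorem 2] there to a factor of four.

Inequality (4) alone allows no improvement on these graphs. Let $\rho=\sqrt{2\alpha\lambda_N}>1$, take $x$ parallel to $\chi$, and set $\hat x=x/(1-\rho)$. Then $e=\rho\hat x$ satisfies $e_i^2=\alpha q_i$, while $\dot x=\beta\lambda_Nx/(\rho-1)$ diverges. This signal $\hat x$ cannot be produced by sampling and holding.

## IV. Robust Consensus Beyond the Small-Gain Bound

The following theorem is the main result. It shows that most of the room left by Theorem 1 on regular bipartite graphs is available.

**Theorem 2.** Suppose that $0\le\delta<1$ and
$$\alpha\Big(d+\frac{\delta}{1-\delta}\lambda_N\Big)<\frac45.\tag{6}$$
Then, for all $\beta,\mu,\nu>0$, every admissible execution of (2) on $[0,\infty)$ reaches consensus. Rule (3) has no Zeno behavior, and hence reaches consensus from every initial state.

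### A. Normalization

Set
$$\kappa=1-\tfrac54\alpha d>0,\qquad\sigma=\frac{\kappa}{\kappa+\frac54\alpha\lambda_N}\in(0,1).$$
Condition (6) gives $\delta<\sigma$. Rescaling time changes $\beta$, $\nu$ and $\Delta$, but preserves $\alpha$ and $\delta$. We may therefore assume that
$$\beta=\frac{\kappa}{\sigma\lambda_N},\qquad\text{equivalently}\qquad(1-\sigma)\beta=\tfrac54\alpha.$$

Put $p_{ij}=\frac54\alpha a_{ij}$, so that $\sum_jp_{ij}\le1-\kappa$. Between events,
$$\dot e_i=\sum_jp_{ij}s_{ij}+g_i,\qquad g=\beta B(\sigma w+v).$$
Define
$$Q_i=\sum_jp_{ij}s_{ij}^2+\tfrac54m,\qquad R_i=Q_i+g_i^2/\kappa.$$

For every real $c$,
$$0\le\sum_jp_{ij}(s_{ij}-c)^2\le R_i-2c\dot e_i+c^2.\tag{7}$$
Indeed, the right side exceeds the middle by at least $(g_i-\kappa c)^2/\kappa$. Using (4), and (7) with $c=\dot e_i$, we obtain almost everywhere
$$\tfrac54e_i^2\le Q_i\le R_i,\qquad\dot e_i^2\le R_i,\qquad|e_i\dot e_i|\le\tfrac2{\sqrt5}R_i.\tag{8}$$

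**Lemma 3.** Let $e$ be absolutely continuous, with $\frac54e^2\le R$ and $\dot e^2\le R$ almost everywhere.

1. If $e(0)=0$ and $r\ge1$, then $(2-1/r)\int_0^rR\ge\frac34e(r)^2$.
2. On any unit interval, $\int_a^{a+1}R\ge\frac38\big(e(a)^2+e(a+1)^2\big)$.

*Proof.* 1) For $1\le r\le2$, the Cauchy–Schwarz inequality gives $\int_0^rR\ge e(r)^2/r$, and
$$(2-1/r)/r=1-(1-1/r)^2\ge\tfrac34.$$
For $r\ge2$, use $\int_0^rR\ge\int_0^re\dot e=e(r)^2/2$ and $2-1/r\ge\frac32$.

2) Shift the interval to $[-\frac12,\frac12]$. Put
$$\eta(t)=\exp(-\sqrt5|t|),\qquad P(t)=\tfrac{\sqrt5}4\operatorname{sgn}(t)(1-\eta(t)).$$
Then $\dot P=\frac54\eta$, and
$$\tfrac d{dt}(Pe^2)\le\tfrac54\eta e^2+2|P||e\dot e|\le\eta R+(1-\eta)R=R.$$
Integrate, noting that $P(\frac12)=-P(-\frac12)=0.376\ldots>\frac38$. ∎

### B. Transfers Between Holding Intervals

Fix $T<T^*$. Suppose that at a time $t\in(0,T)$ agent $i$ broadcasts and its neighbor $j$ does not. Let $\tau_j$ be the time since $j$ last broadcast. The holding interval of $i$ that ends at $t$ pays the amount
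$$p_{ij}\min\{\tau_j,2\}\,\big[s_{ij}(t)^2-s_{ij}(t^-)^2\big]_+\tag{9}$$
to the holding interval of $j$ that contains $t$. No payment is made on an edge whose endpoints broadcast together.

Let $\mathrm{In}_I$ and $\mathrm{Out}_I$ be the totals received and paid by $I$. Since $p_{ij}=p_{ji}$, the weight in (9) is also the weight of that edge in $Q_j$. By construction,
$$\sum_{I\in\mathcal I_T}\mathrm{In}_I=\sum_{I\in\mathcal I_T}\mathrm{Out}_I.\tag{10}$$

**Lemma 4.** In an admissible execution, every holding interval $I\in\mathcal I_T$ of an agent $i$ satisfies
$$S_I:=2\int_IR_i\,dt+\mathrm{In}_I-\mathrm{Out}_I\ \ge\ 2J_I^2.$$

*Proof.* Drop the index $i$ and shift $I$ to $[0,h]$. If $J_I=0$, nothing is paid and the claim is immediate. Otherwise divide $e$, $s_j$ and $g$ by $J_I$, and divide $m$ by $J_I^2$. We may then assume $e(0)=0$ and $e(h^-)=1$, and must show $S_I\ge2$.

*Receipts.* Let $\omega$ be continuous, nondecreasing and piecewise linear, with $0\le\omega(t)\le\min\{t,2\}$. The function $Q$ decreases between the neighbors' broadcasts. At such a broadcast, $\omega$ times the jump of $Q$ is at most the amount received. Integration by parts gives
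$$\omega(h)Q(h^-)\le\int_0^h\dot\omega\,Q\,dt+\mathrm{In}_I.$$
By (8), $Q(h^-)\ge\frac54$ and $Q\le R$. Therefore
$$\mathrm{In}_I\ge\tfrac54\omega(h)-\int_0^h\dot\omega R\,dt.\tag{11}$$

*Payments.* Put $\ell=\min\{h,2\}$. If neighbor $j$ is paid, $s_j$ jumps from $s_j(h^-)$ to $s_j(h^-)-1$. The bracket in (9) thus equals $[1-2s_j(h^-)]_+$.

Moreover, $s_j$ is constant during the last $\min\{\tau_j,\ell\}$ time units of $I$, and $\min\{\tau_j,2\}\le\frac2\ell\min\{\tau_j,\ell\}$. Hence
$$\mathrm{Out}_I\le\frac2\ell\int_{h-\ell}^h\sum_jp_j[1-2s_j(t)]_+\,dt.$$
For $c>\frac12$, the identity $(s-c)^2-(2c-1)(1-2s)=(s+c-1)^2$ shows that
$$[1-2s]_+\le\frac{(s-c)^2}{2c-1}.$$
Together with (7), this gives, for any piecewise constant $c(t)>\frac12$,
$$\mathrm{Out}_I\le\frac2\ell\int_{h-\ell}^h\frac{R-2c\dot e+c^2}{2c-1}\,dt.\tag{12}$$

It remains to choose $\omega$ and $c$.

*Case 1: $h\le2$.* Take $\omega(t)=t$ and $c=\frac12+\frac1h$. Then
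$$\mathrm{In}_I\ge\frac54h-\int_0^hR,\qquad\mathrm{Out}_I\le\int_0^hR+\frac h4-\frac1h.$$
Thus $S_I\ge h+1/h\ge2$.

*Case 2: $2<h\le3$.* Put $r=h-2$ and $e_0=e(r)$. Take $\omega(t)=[t-r]_+$ and $c=1$. Then
$$\mathrm{In}_I\ge\frac52-\int_r^hR,\qquad\mathrm{Out}_I\le\int_r^hR+2e_0.$$
Since $r\le1$, we have $\int_0^rR\ge e_0^2$. Thus $S_I\ge2e_0^2-2e_0+\frac52\ge2$.

*Case 3: $h>3$.* Put $r=h-2>1$, $e_0=e(r)$ and $e_1=e(r+1)$. Let $\omega$ have slope $1/r$ on $[0,r]$, slope $1$ on $[r,r+1]$, and slope $0$ afterwards. Take $c=\frac32$ on $[r,r+1)$ and $c=1$ on $[r+1,h]$. Then
$$\mathrm{In}_I\ge\frac52-\frac1r\int_0^rR-\int_r^{r+1}R,$$
$$\mathrm{Out}_I\le\frac12\int_r^{r+1}R-\frac32(e_1-e_0)+\frac98+\int_{r+1}^hR-2(1-e_1)+1.$$
Combining these bounds and applying Lemma 3,
$$\begin{aligned}
S_I&\ge\Big(2-\frac1r\Big)\int_0^rR+\frac12\int_r^{r+1}R+\int_{r+1}^hR-\frac32e_0-\frac12e_1+\frac{19}8\\
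&\ge\Big(\frac{15}{16}e_0^2-\frac32e_0\Big)+\Big(\frac9{16}e_1^2-\frac12e_1\Big)+\frac{11}4\\
&\ge-\frac35-\frac19+\frac{11}4=2+\frac7{180}.
\end{aligned}$$
This covers all cases. ∎

### C. Proof of Theorem 2

Sum Lemma 4 over $\mathcal I_T$. The transfers cancel by (10), leaving
$$\sum_IJ_I^2\le\int_0^T\sum_iR_i\,dt.$$
Since $|g|^2\le\beta^2\lambda_N|\sigma w+v|^2$, the normalization gives
$$\sum_iR_i\le2(1-\sigma)\beta|w|^2+\frac\beta\sigma|\sigma w+v|^2+\frac54Nm.$$
Substitute this into (5). The terms in $w^Tv$ cancel, and the gain bound on $\Delta$ yields
$$|x(T)|^2+\beta\Big(\sigma-\frac{\delta^2}\sigma\Big)\int_0^T|w|^2dt\le|x(0)|^2+\frac{5N\mu}{4\nu}.$$
Because $\delta<\sigma$, we conclude that $w\in\mathcal L_2(0,T^*)$.

For rule (3), part 1) of Lemma 2 gives $T^*=\infty$. Summing (4) gives $|e|^2\le2\alpha|w|^2+Nm$, so $e\in\mathcal L_2$. Part 2) of Lemma 2 then gives consensus. ∎

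**Remark 2.** Let $\alpha^*(\mathcal G)$ be the supremum of those $\alpha$ for which every admissible nominal execution on $[0,\infty)$ reaches consensus. Theorems 1 and 2 show that, on every graph,
$$\frac4{5d}\le\alpha^*(\mathcal G)\le\frac{4d}{\lambda_N^2}.$$
The ratio of the two bounds is always less than $5$. On regular bipartite graphs it is $5/4$, and there both bounds also apply to rule (3) itself.

**Remark 3.** Condition (6) holds whenever $\alpha\lambda_N<\frac45(1-\delta)$. Unlike (1), it does not deteriorate as $\lambda_2/\lambda_N\to0$.

Removing the eigenratio does not by itself require transfers. Inserting $2e^T\dot e\le\beta\lambda_N|e|^2+\beta|w+v|^2$ into the proof of Lemma 1 shows that $\delta^2+2\alpha\lambda_N<1$ also suffices. This elementary condition contains (1), and it is better than (6) when $\delta$ is close to $1$. It never passes $2\alpha\lambda_N=1$.

## V. Two Cases in Which the Factor Four Is Attained

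### A. The Original Rule on Cycles

With only two equally weighted neighbors, an agent always moves toward the more distant one. This yields an exact threshold.

**Theorem 3.** Let $\mathcal G$ be a cycle with unit weights, and let $\delta=0$. If $\alpha<\frac12$, rule (3) has no Zeno behavior and reaches consensus from every initial state. If $N$ is even, the condition $\alpha<\frac12$ is also necessary.

*Proof.* Necessity is part 2) of Theorem 1. For sufficiency, rescale time so that $\beta=1$, and put $\rho=\sqrt{2\alpha}<1$ and $K=2/(1-\rho)$. Define
$$M=\max_i\max\{x_i,\hat x_i\},\qquad z_i=M-x_i,\qquad\hat z_i=M-\hat x_i,\qquad y_i=-\dot x_i.$$

Let $j,k$ be the neighbors of $i$. Then $y_i=s_{ij}+s_{ik}$, and both terms are at least $-\hat z_i$. Both therefore have modulus at most $\hat z_i+[y_i]_+$. By (4),
$$|z_i-\hat z_i|\le\rho\,(\hat z_i+[y_i]_+)+\sqrt m.\tag{13}$$
Also $\hat z_j\le y_i+2\hat z_i$. Bounding $\hat z_i$ by (13) gives
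$$0\le\hat z_j\le y_i+K\big(z_i+[y_i]_++\sqrt m\big).\tag{14}$$
In particular, $y_i\ge-K(z_i+\sqrt m)$.

*Boundedness.* The function $M$ does not increase at events. Between events, it can increase only along some $x_i$ with $z_i=0$, so $\dot M\le K\sqrt m$. Thus $M$ is bounded above. Since the average is conserved, $x$ and $\hat x$ are bounded, and Lemma 2 excludes Zeno behavior. As $M-K\int_0^t\sqrt m$ is nonincreasing and $M\ge\bar x$, the limit $M_\infty\ge\bar x$ exists.

*Convergence.* Redefine $z_i$ and $\hat z_i$ using $M_\infty$ in place of $M$. Then $\dot z_i=y_i$, and the preceding inequalities hold up to errors $o(1)$ as $t\to\infty$.

Suppose that $M_\infty>\bar x$. Then some agent has $z_i(t_n)\ge c>0$ along a sequence $t_n\to\infty$. Call an agent *low* if there is a $T_0$ with the following property: for each $T>T_0$, both $z_i$ and $\hat z_i$ exceed a positive constant on $[t_n+T_0,t_n+T]$ for all large $n$. We prove two claims.

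(a) *If $z_i(t_n+T_1)\ge c>0$ for some fixed $T_1$ and all large $n$, then $i$ is low.*

The bound $\dot z_i\ge-Kz_i-o(1)$ keeps $z_i$ bounded away from zero for any fixed further time. While $\hat z_i<z_i/4$ and $z_i\ge c$, inequality (13) gives $\dot z_i\ge z_i/2-o(1)\ge c/3$. Since $z_i$ is bounded, there is an instant with $\hat z_i\ge c/4$ within a time independent of $n$. After that, $\hat z_i$ changes only by being reset to $z_i$. This proves (a).

(b) *A neighbor $k$ of a low agent $i$ is low.*

Suppose that $\hat z_i\ge c'>0$ on $[t_n+T_0,t_n+T_0+1]$, and put $c_1=c'/(2+2K)$. Apply (14) to agent $k$ and its neighbor $i$. For large $n$, it gives $\dot z_k\ge c_1$ whenever $z_k\le c_1$ on this interval. Since $z_k\ge-o(1)$, we obtain $z_k(t_n+T_0+1)\ge c_1/2$. Now (a) applies.

By connectivity, every agent is low. This contradicts $M\to M_\infty$. Hence $M_\infty=\bar x$, and conservation of the average gives consensus. ∎

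### B. A Time-Averaged Rule on General Graphs

The transfers of Section IV compensate for thresholds that rise late in a holding interval. One extra integrator per agent removes this effect. Let $t_i$ be the last broadcast time of agent $i$, and let it broadcast at the first $t>t_i$ with
$$e_i(t)^2\ge\frac1{t-t_i}\int_{t_i}^t(\alpha q_i+m)\,d\tau.\tag{15}$$
Triggers with memory are well established [7], [8], [13]. This particular one matches the limit in Theorem 1. Its executions need not satisfy (4).

**Theorem 4.** If $\delta^2+\alpha\lambda_N/2<1$, network (2) under rule (15) has no Zeno behavior and reaches consensus from every initial state. For $\delta=0$ on regular bipartite graphs, the condition is also necessary.

*Proof.* Within a holding interval, put
$$A=\int_{t_i}^t(\alpha q_i+m),\qquad C=\int_{t_i}^t\dot e_i^2.$$
The rule gives $e_i^2\le A/(t-t_i)$. The Cauchy–Schwarz inequality gives $e_i^2\le(t-t_i)C$. Therefore
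$$e_i^2\le\sqrt{AC}\le\frac{\beta\lambda_N}4A+\frac{C}{\beta\lambda_N}.\tag{16}$$
Sum over $\mathcal I_T$, use $|\dot e|^2\le\beta^2\lambda_N|w+v|^2$, and substitute into (5). This yields
$$|x(T)|^2+\beta\Big(1-\delta^2-\frac{\alpha\lambda_N}2\Big)\int_0^T|w|^2dt\le|x(0)|^2+\frac{\beta\lambda_NN\mu}{4\nu}.$$
Since $m$ decreases, $e_i(t^-)^2\ge m(t)$ at each broadcast. Lemma 2 therefore excludes Zeno behavior.

If agent $i$ broadcasts infinitely often, then $A,C\to0$, and (16) gives $e_i\to0$. Otherwise, $e_i^2\le A/(t-t_i)\to0$. Lemma 2 now gives consensus.

For necessity, note that $q_i$ is constant on each holding interval in part 2) of Theorem 1. That argument applies to (15), with $m$ replaced by its positive average. ∎

## VI. Numerical Comparison

The six-agent example of [1] has $d=3.5$ and $\lambda_6\approx5.476$, and uses link uncertainties with $\delta=0.1315$. It has a vertex of degree $1$, so the Rayleigh quotient gives $\lambda_2\le1.2$. The table lists the approximate upper end of each guaranteed range of $\alpha$. These values are evaluations of the formulas, not simulations.

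| Guarantee | $\delta=0$ | $\delta=0.1315$ |
|---|---|---|
| Nowzari and Cortés [4] | 0.071 | not covered |
| Zhang, Lv and Li [1], Theorems 2 and 5 | 0.091 | below 0.0042 |
| Theorem 2, original rule | 0.228 | 0.184 |
| Theorem 4, averaged rule | 0.365 | 0.358 |

By part 1) of Theorem 1, no guarantee covering all admissible schedules on this graph can exceed $0.467$.

## VII. Conclusion

For a common threshold on undirected graphs, the nominal condition $2\alpha\lambda_N<1$ of [1] can be replaced by $\alpha d<4/5$ without changing the algorithm. The guarantee extends to link uncertainties in the form (6). On regular bipartite graphs, the constant $4/5$ cannot be raised above $1$. The value $1$ is attained by the original rule on cycles with unit weights, and by the averaged rule on all connected undirected graphs.

It remains open whether $\alpha d<1$ suffices for the original nominal rule on every such graph. The optimal dependence on $\delta$ is also not determined here.

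## References

[1] S. Zhang, Y. Lv, and Z. Li, "An operator-theoretic approach to robust event-triggered control of network systems with frequency-domain uncertainties," arXiv:2203.02363, 2022.

[2] D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, "Distributed event-triggered control for multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] E. Garcia, Y. Cao, H. Yu, P. Antsaklis, and D. Casbeer, "Decentralised event-triggered cooperative control with limited communication," *Int. J. Control*, vol. 86, 2013.

[4] C. Nowzari and J. Cortés, "Distributed event-triggered coordination for average consensus on weight-balanced digraphs," *Automatica*, vol. 68, 2016.

[5] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," *Automatica*, vol. 105, 2019.

[6] P. Xu, C. Nowzari, and Z. Tian, "A class of distributed event-triggered average consensus algorithms for multi-agent systems," arXiv:1906.02649, 2019.

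[7] J. Berneburg and C. Nowzari, "Robust dynamic event-triggered coordination with a designable minimum inter-event time," arXiv:1903.04734, 2019.

[8] M. Seidel, M. Hertneck, P. Yu, S. Linsenmayer, D. V. Dimarogonas, and F. Allgöwer, "A window-based periodic event-triggered consensus scheme for multi-agent systems," *IEEE Trans. Control Netw. Syst.*

[9] S. Zhang and Z. Li, "Robust event-based control: Bridge time-domain triggering and frequency-domain uncertainties," arXiv:2203.02342, 2022.

[10] A. Seuret, "A novel stability analysis of linear systems under asynchronous samplings," *Automatica*, vol. 48, 2012.

[11] G. Xie, H. Liu, L. Wang, and Y. Jia, "Consensus in networked multi-agent systems via sampled control: Fixed topology case," *Proc. American Control Conf.*, 2009.

[12] L. Moreau, "Stability of continuous-time distributed consensus algorithms," *Proc. IEEE Conf. Decision and Control*, 2004.

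[13] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, vol. 60, 2015.
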